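\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Linear Speedup of Decentralized SGD under Arbitrary Time-Varying Delays, and the Price of Directed Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
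We study decentralized Stochastic Gradient Descent (SGD) when each node averages the last models it has received, however old they are. Delays and packet losses may be adversarial, time-varying and unbounded. For smooth convex objectives with heterogeneous data and symmetric weights, we prove that the linear speedup in the number of nodes $N$ survives every delay pattern, with a step-size that does not depend on the delays. The number of rounds grows with the average delay, up to a logarithm, and mini-batching moves this dependence to the higher-order terms. Directed networks behave differently. For doubly stochastic weights with mixing time $\tau\le N$, the speedup is at least of order $N/\tau$, and this is tight. On a directed ring, delays of at most one round remove the speedup entirely. Convexity is also necessary: without it, two nodes with exact gradients can require a step-size that is exponentially small in the delay. The analysis uses no consensus contraction. It bounds the gradient noise by counting the collisions of two random walks that run backward in time.
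\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, networks with delays, directed graphs, linear speedup, random walks.
\end{IEEEkeywords}

\section{Introduction}
Consider $N$ nodes that cooperate over a network to minimize
\begin{equation}\label{eq:problem}
f(x)\coloneqq\frac1N\sum_{n=1}^N f_n(x),\qquad f_n(x)\coloneqq\E_{\xi\sim\mathcal D_n}[F_n(x,\xi)],\qquad x\in\R^d,
\end{equation}
where only Node $n$ can sample from $\mathcal D_n$. In decentralized SGD, a node alternates a stochastic gradient step with an average of its neighbors' models. The main benefit is the \emph{linear speedup}: with gradient noise $\sigma^2$, the leading term in the number of rounds needed for accuracy $\epsilon$ is $\sigma^2/(N\epsilon^2)$, as if one server held all the samples.

Ortega and Jafarkhani~\cite{dtgo} showed that their algorithm, DT-GO, keeps this leading term on directed networks with delayed links, although no node knows who receives its messages. Their delays can be large, but they are constant in time. Their time-varying analysis requires all gossip matrices to share one left Perron vector, and a lost or late packet generally destroys this property. We ask whether the linear speedup survives when delays and losses change arbitrarily from round to round. The answer turns out to depend on whether the weights are reversible.

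\subsection{Previous work}
Iterating with the last received values is classical~\cite{bt}. Wu et al.~\cite{wu} proved that decentralized gradient descent of this type converges on undirected graphs with a step-size free of the delays. They use exact gradients, and Zhou and Pu~\cite{zhoupu} point out that their maximum-norm argument fails under noise. For stochastic gradients, \cite{zhoupu} obtains a non-convex rate $K^{-1/3}$ after $K$ iterations, with weights and step-size tuned to a delay bound. The analysis of Koloskova et al.~\cite{koloskova} has no delays. Its asynchronous extension~\cite{agraf} allows stale gradients, but it needs averaging steps that are instantaneous or that lock the nodes involved, and random activations when the data are heterogeneous.

Other results change the protocol. Robust push-sum~\cite{spiridonoff} attains the centralized rate asymptotically for strongly convex problems with bounded delays, using out-degrees and auxiliary variables. Link weights can be tuned to known delays~\cite{even}, and gradients can be collected along spanning trees~\cite{tyurin}. Sending $N$ extra numbers per message handles time-varying row-stochastic matrices~\cite{pulm}. With a central server, rates that avoid the maximum delay are known~\cite{mishchenko,ksj}. We know of no such result with linear speedup for plain gossip with stale models. Table~\ref{tab:comp} compares the closest works. On the negative side, Wang et al.~\cite{wang} showed that stochastic Push-Pull can lose its speedup when the mixing matrices alternate. In our lower bound the matrix is fixed and doubly stochastic, and only the delays vary.

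\begin{table}[htbp]
\centering
\caption{Gossip methods with delayed links.}\label{tab:comp}
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Link delays & Gradients & Linear speedup & Only the model is sent\\\hline
\cite{dtgo} & constant & stochastic & yes & yes\\
\cite{wu} & arbitrary & exact & -- & yes\\
\cite{zhoupu} & bounded & stochastic & not shown & yes\\
\cite{spiridonoff} & bounded & stochastic & asymptotic & no\\
This work (convex) & arbitrary & stochastic & yes if symmetric; tight loss if directed & yes\\\hline
\end{tabular}
\end{table}

Our proofs borrow several ideas. Coppersmith, Tetali and Winkler~\cite{ctw} used a symmetric potential to control two reversible walks moved by an adversary. Vogels et al.~\cite{vogels} measured the quality of a delay-free topology by the noise that it averages out. We also use perturbed iterates~\cite{mania}, shifted limit points as in~\cite{reshuffling}, and the stability argument of~\cite{hardt}.

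\subsection{Contributions}
We analyze the DT-GO update with one buffer per incoming link, and we prove the following.
\begin{itemize}
\item For convex objectives, one step-size and one error floor are valid for all delay patterns. With symmetric weights, the floor has the full linear speedup (Theorems~\ref{thm:convex} and~\ref{thm:strong}).
\item The slowdown is set by the average delay. With mini-batches and symmetric weights, it affects only higher-order terms (Corollary~\ref{cor:rounds}).
\item With non-reversible weights, the leading term is multiplied by at most the mixing time, up to a constant. Delays in $\{0,1\}$ can force this loss (Theorem~\ref{thm:directed}).
\item For non-convex objectives, no delay-independent step-size works (Theorem~\ref{thm:nonconvex}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:alg} describes the model and the algorithm. Section~\ref{sec:walk} studies the random walk defined by a delay pattern. Section~\ref{sec:main} states the optimization results, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

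\subsection{Notation}
As in~\cite{dtgo}, $x_n^{[k]}$ belongs to Node $n$ at Round $k$. Norms are Euclidean, $\one$ is the all-ones vector, and inequalities between matrices are entrywise. The letters $C$ and $c$, without subscripts, denote positive absolute constants that may change from line to line.

\section{Algorithm and delay model}\label{sec:alg}
\subsection{Problem setup}
The nominal network is a strongly connected directed graph. Each node knows its in-neighbors and can tell which of them sent a message. It never learns whether its own messages arrive.

\begin{definition}[Gossip matrix]\label{def:gossip}
A gossip matrix is an irreducible row-stochastic matrix $W$, where $W_{nm}$ is the weight that Node $n$ gives to Node $m$. Let $\pi$ be its stationary distribution, and set
\[
\Pi\coloneqq\one\pi^\top,\qquad d_n\coloneqq\frac1{N\pi_n},\qquad D\coloneqq\diag(d_1,\dots,d_N),\qquad \kappa\coloneqq\max_n d_n\ge1 .
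\]
The \emph{mixing time} $\tau$ is the least positive integer with $\frac1\tau\sum_{t=1}^\tau W^t\ge\frac12\Pi$. The matrix is \emph{reversible} if $\pi_nW_{nm}=\pi_mW_{mn}$ for all $n,m$. We put
\[
r\coloneqq1\ \text{ if $W$ is reversible},\qquad r\coloneqq2\tau\ \text{ otherwise}.
\]
\end{definition}

None of these quantities depends on the delays. A symmetric $W$ has $\kappa=r=1$, and $\tau=\mathcal O(\log(2N)/\delta)$ if its absolute spectral gap is $\delta$. Inverse in-degree weights on a bidirectional graph are reversible, and $\kappa$ is then the mean degree divided by the minimum degree.

\subsection{Incorporating delays}
\begin{definition}[Delay pattern]
A delay pattern is any family of integers $\ell_{nm}^{[k]}\in\{0,\dots,k-1\}$, $k\ge1$. At Round $k$, Node $n$ holds the message that Node $m$ sent at Round $k-1-\ell_{nm}^{[k]}$. The pattern is \emph{ordered} if $\ell_{nm}^{[k+1]}\le\ell_{nm}^{[k]}+1$ always, that is, if no message overwrites a newer one. Its \emph{average delay} over $K$ rounds is
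\[
\bar\ell\coloneqq\frac1K\sum_{k=1}^K\sum_{n,m}\pi_nW_{nm}\,\ell_{nm}^{[k]} .
\]
\end{definition}

While a link is down, its delay grows by one per round. The model therefore covers packet losses and time-varying subgraphs of the nominal network, with the two directions of a link failing separately. Self-loops may also be delayed, which models nodes that skip updates.

\subsection{Algorithm design}
Algorithm~\ref{alg} is the DT-GO update~\cite{dtgo}, applied to the contents of the buffers as in~\cite{bt,wu}. Starting from $z_n^{[0]}=x^{[0]}$, it computes
\begin{equation}\label{eq:iter}
x_n^{[k]}=\sum_m W_{nm}\,z_m^{[k-1-\ell_{nm}^{[k]}]},\qquad
z_n^{[k]}=x_n^{[k]}-\eta d_n\nabla F_n(x_n^{[k]},\xi_n^{[k]}).
\end{equation}

\begin{algorithm}[htbp]
\caption{Buffered DT-GO at Node $n$}\label{alg}
\begin{algorithmic}[1]
\STATE Fill every buffer with the common initial model $x^{[0]}$.
\FOR{$k=1,\dots,K$}
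\STATE Store each arriving message in the buffer of its sender.
\STATE Let $x_n^{[k]}$ be the average of the buffers with weights $W_{nm}$.
\STATE Broadcast $z_n^{[k]}=x_n^{[k]}-\eta d_n\nabla F_n(x_n^{[k]},\xi_n^{[k]})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $W$ is doubly stochastic, then $d_n=1$ and no warm-up is needed. Otherwise $d_n$ is computed once, for example by flooding the rows of $W$. A node holds all rows as soon as it holds the row of every node named in a row it already has, so this warm-up needs no delay bound.

\section{Random-walk analysis}\label{sec:walk}
\subsection{The backward walk}
An \emph{event} is a pair $v=(n,k)$. We write $n(v)=n$, $d_v=d_n$, $x_v=x_n^{[k]}$, and so on. An event is \emph{active} if $k\ge1$ and \emph{initial} if $k=0$.

The \emph{backward walk} $V_0,V_1,\dots$ is a Markov chain on events, independent of the samples. From an active event $(n,k)$ it moves to $(m,k-1-\ell_{nm}^{[k]})$ with probability $W_{nm}$. From $(n,0)$ it moves to $(m,0)$ with probability $W_{nm}$. We denote its kernel by $P$, and we write $\Prob_v$ and $\E_v$ when $V_0=v$. Let $T$ be the first $i$ for which $V_i$ is initial. We call $S\coloneqq\E T$ the \emph{depth}. Without delays, a walk from Round $K$ has depth $K$.

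Whatever the delays, the nodes $n(V_i)$ form a Markov chain with matrix $W$. We describe it by a non-negative version of the fundamental matrix.

\begin{lemma}\label{lem:green}
There is a matrix $Z\ge I$ with
\[
(I-W)Z=I-\Pi,\qquad Z\one=(\tau+1)\one,\qquad \pi^\top Z=(\tau+1)\pi^\top .
\]
If $W$ is reversible, then $ZD$ is symmetric. For every function $\chi$ on the nodes,
\begin{equation}\label{eq:dynkin}
\E\sum_{i<T}\chi_{n(V_i)}=S\,\pi^\top\chi+\E(Z\chi)_{n(V_0)}-\E(Z\chi)_{n(V_T)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Theta=\frac1\tau\sum_{t=1}^\tau W^t-\frac12\Pi\ge0$, whose rows sum to $\frac12$. Let $Y=\frac1\tau\sum_{t=1}^\tau\sum_{i=0}^{t-1}W^i\ge I$, whose rows sum to $\frac{\tau+1}2$. Put $Z=Y\sum_{j\ge0}\Theta^j$. The three identities follow from $(I-W)Y=I-\Theta-\frac12\Pi$, $\pi^\top\Theta=\frac12\pi^\top$ and $\pi^\top Y=\frac{\tau+1}{2}\pi^\top$. The matrix $Z$ is a limit of linear combinations of $\Pi$ and powers of $W$, so it inherits reversibility. Eq.~\eqref{eq:dynkin} is optional stopping for the martingale $(Z\chi)_{n(V_t)}+\sum_{i<t}(\chi_{n(V_i)}-\pi^\top\chi)$.
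\end{IEEEproof}

\subsection{Collisions}
Fix $\gamma\in(0,1)$ and let $\rho=1-\gamma$. For an active event $w$, define
\[
p(v,w)\coloneqq\sum_{i\ge0}\Prob_v(V_i=w)\le1,\qquad q(v,w)\coloneqq\sum_{i\ge0}\rho^i\,\Prob_v(V_i=w).
\]
Sums over $w$ always run over active events. These numbers measure the influence of the sample drawn at $w$ on the model at $v$. Noise is averaged well when their squares have a small sum, that is, when two independent walks rarely visit the same event.

\begin{proposition}\label{prop:coll}
Let $A\coloneqq\dfrac{\kappa r}{N\gamma}+2\kappa^2r\tau$. For every delay pattern and every event $v$,
\[
\text{(i)}\quad\sum_w d_w^2\,q(v,w)^2\le A,\qquad\qquad
\text{(ii)}\quad\sum_w d_w^2\,q(v,w)\,p(v,w)\le2A .
\]
\end{proposition}
\begin{IEEEproof}
Let $\Gamma=\kappa ZD$ if $W$ is reversible, and $\Gamma=ZD^2Z^\top$ otherwise. In both cases $\Gamma$ is symmetric, with entries in $[0,2\kappa^2r\tau]$. In the first case, $(I-W)\Gamma=\kappa D-\frac\kappa N\one\one^\top$. In the second, $(I-W)\Gamma=D^2Z^\top-\one(ZD^2\pi)^\top$, where $D^2\pi\le\frac\kappa N\one$. Hence $(I-W)\Gamma\ge D^2-\frac{\kappa r}N\one\one^\top$ in both cases. The symmetric matrix $\Gamma'=\Gamma+\frac{\kappa r}{N\gamma}\one\one^\top$ therefore has entries in $[0,A]$ and satisfies
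\begin{equation}\label{eq:super}
\Gamma'\ge D^2+\rho W\Gamma' .
\end{equation}

Let $M(v,u)=\sum_w d_w^2q(v,w)q(u,w)$. We show that $M(v,u)\le\Gamma'_{n(v)n(u)}$ by induction on the sum of the two rounds. Both sides are symmetric, so we may assume that the round of $v$ is at least that of $u$. If $v$ is initial, then $M(v,u)=0$. Otherwise $q(u,v)$ is $1$ for $u=v$ and $0$ for $u\ne v$. Expanding the first step from $v$,
\[
M(v,u)=d_v^2\,q(u,v)+\rho\sum_{v'}P(v,v')M(v',u)\le(D^2+\rho W\Gamma')_{n(v)n(u)} .
\]
Eq.~\eqref{eq:super} closes the induction, and $u=v$ gives (i).

For (ii), let $B$ be the maximum of the left side over the events up to a given round. Run independent walks $V,V'$ from $v$, and draw independent lifetimes $\omega,\omega'$ with $\Prob(\omega\ge i)=\Prob(\omega'\ge i)=\rho^i$. The left side is the expected sum of $d_w^2$ over the active events $w=V_i=V'_j$ with $i\le\omega$. Those with $j\le\omega'$ contribute at most $A$, by (i).

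If there is such an event with $j>\omega'$, then the round of $V_\omega$ is strictly smaller than that of $V'_{\omega'}$. By symmetry, this has probability at most $\frac12$. Let $w^*$ be the event of this kind with the largest round. Whether $w^*=w$ depends only on the two paths up to $w$, on $\omega'$, and on $V$ being alive at $w$. Given $w^*=w$, the two walks restart independently from $w$, and the remaining lifetime of $V$ is again geometric. The events with $j>\omega'$ then contribute at most $B$ in expectation. Thus $B\le A+B/2$.
\end{IEEEproof}

The delays decide which of the two walks moves next, so the potential must be symmetric. Under reversibility, the fundamental matrix itself provides one. Otherwise we use two copies of it, which costs the factor $r$.

\subsection{Depth}
\begin{proposition}\label{prop:depth}
Start the walk at Round $K$ from a node drawn from $\pi$. Then $K\le256\,a\,(S+2\tau)$ in each of the following cases:
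\begin{enumerate}
\item[(i)] $\ell_{nm}^{[k]}\le\ell_{nm}$ for all $k\le K$, and $a=1+\sum_{n,m}\pi_nW_{nm}\ell_{nm}$;
\item[(ii)] $W$ is reversible, the pattern is ordered, and $a=1+\bar\ell\log_2K$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A step over a link with delay $\ell$ has \emph{length} $1+\ell$. The lengths of the first $T$ steps add up to $K$. For (i), apply Eq.~\eqref{eq:dynkin} to $\chi_n=1+\sum_mW_{nm}\ell_{nm}$. Since $Z\chi\ge0$, this gives $K\le(S+\tau+1)a$.

For (ii), put $c_{nm}=\pi_nW_{nm}$. Sums over $(n,m)$ run over the links with $c_{nm}>0$. Fix a partition of $\{1,\dots,K\}$ into intervals. For an interval $\mathcal I$, define the following:
\begin{itemize}
\item $\nu$ is the law of the node when the round is first at most $\max\mathcal I$, and $\nu'$ is its law when the round is first below $\min\mathcal I$;
\item $u_n$ is the expected number of visits to $\{n\}\times\mathcal I$, and $U_n=u_n/\pi_n$;
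\item $e_{nm}$ is the probability of a step from $\{n\}\times\mathcal I$ to Node $m$ at a round below $\min\mathcal I$.
\end{itemize}
Counting arrivals and departures gives $\nu-\nu'=(I-W)^\top u$. The matrix $\Gamma=NZD$ is symmetric and non-negative, so
\[
\nu^\top\Gamma\nu-\nu'^\top\Gamma\nu'=(\nu-\nu')^\top\Gamma(\nu+\nu')=U^\top(\nu+\nu')-2\,\one^\top u .
\]
The left side telescopes over the partition, and $\pi^\top\Gamma\pi=\tau+1$. Hence $\sum_{\mathcal I}U^\top\nu\le2(S+\tau)$.

Next, $e_{nm}\le c_{nm}U_n$, so
\[
\frac{e_{nm}^2}{c_{nm}}\le e_{nm}U_n\le e_{nm}U_m+\frac{e_{nm}^2}{2c_{nm}}+\frac{c_{nm}}2(U_n-U_m)^2 .
\]
We have $\sum_ne_{nm}\le\nu'_m$ and $\sum_{n,m}c_{nm}(U_n-U_m)^2=2U^\top(\nu-\nu')$. Thus $\sum_{n,m}e_{nm}^2/c_{nm}\le2U^\top\nu$, and
\begin{equation}\label{eq:exit}
\sum_{\mathcal I}\sum_{n,m}\frac{e_{nm}^2}{c_{nm}}\le4(S+\tau).
\end{equation}

For each $j$ with $2\le j\le\log_2K$, use consecutive intervals of length $2^j$, the last one possibly shorter. Call $(\mathcal I,n,m)$ \emph{marked} if $1+\ell_{nm}^{[k]}\ge2^j$ for some $k\in\mathcal I$. A step with length in $[2^j,2^{j+1})$ leaves its interval through a marked link. Steps of length at most $3$ contribute at most $3S$. Therefore
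\[
K\le3S+\sum_j2^{j+1}\sum_{\text{marked}}e_{nm}.
\]
Because the pattern is ordered, each marked triple yields $2^{j-1}$ rounds with $\ell_{nm}^{[k]}\ge2^{j-1}$, all in $\mathcal I$ or in the preceding interval. So a link has at most $2^{2-j}\,\#\{k\le K:\ell_{nm}^{[k]}\ge2^{j-1}\}$ marked intervals at scale $j$. Summing a geometric series gives $\sum_j4^{j+1}\sum_{\text{marked}}c_{nm}\le64K\bar\ell$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:exit},
\[
K\le3S+\sqrt{256K(S+\tau)\bar\ell\log_2K}\le3S+\frac K2+128(S+\tau)\bar\ell\log_2K ,
\]
which proves (ii).
\end{IEEEproof}

\section{Time-varying analysis}\label{sec:main}
\begin{assumption}\label{a:delay}
The samples $\xi_n^{[k]}\sim\mathcal D_n$ are independent, and the delay pattern does not depend on them.
\end{assumption}
We treat the pattern as deterministic. A random pattern is handled by conditioning on it.

\subsection{Convex case}
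\begin{assumption}\label{a:convex}
Every $F_n(\cdot,\xi)$ is convex with an $L$-Lipschitz gradient. The function $f$ has a minimizer $x^\star$ at which, for all $n$,
\[
\norm{\nabla f_n(x^\star)}\le\zeta,\qquad \E\norm{\nabla F_n(x^\star,\xi)-\nabla f_n(x^\star)}^2\le\sigma^2 .
\]
\end{assumption}
As in~\cite{dtgo,koloskova}, noise and heterogeneity are bounded only at the optimum. Unlike those works, we bound them at each node rather than on average. Put $R=\lVert x^{[0]}-x^\star\rVert$, $f^\star=f(x^\star)$, and
\begin{equation}\label{eq:floor}
\Phi\coloneqq\eta\,\frac{\kappa r\sigma^2}{N}+\eta^2\kappa^3L\left(r\tau\sigma^2+\tau^2\zeta^2\right).
\end{equation}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{a:delay} and~\ref{a:convex} hold, and let $\eta\le1/(20\kappa L\tau)$. For every delay pattern, and every distribution of $V_0$ on the events of Round $K\ge1$,
\[
\mathcal E\coloneqq\frac1S\,\E\sum_{i<T}\left(f(x_{V_i})-f^\star\right)\le\frac{10R^2}{\eta S}+C\,\Phi .
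\]
\end{theorem}

The quantity $\mathcal E$ is a weighted average of the expected errors of the local models. The weights depend only on $W$, the delays and the law of $V_0$. For $V_0=v$, convexity gives the same bound for the single model $S^{-1}\sum_wp(v,w)x_w$. A node can form this model if a running sum and a counter are gossiped along with $z$. Under strong convexity, no averaging is needed.

\begin{theorem}\label{thm:strong}
In the setting of Theorem~\ref{thm:convex}, let $f$ be $\mu$-strongly convex. Then, for every node $n$ and every round $k\ge1$,
\[
\E\lVert x_n^{[k]}-x^\star\rVert^2\le3R^2\,\E_{(n,k)}\Big[\Big(1-\frac{\eta\mu}{36}\Big)^{T}\Big]+\frac{C\,\Phi}{\mu}.
\]
\end{theorem}

Suppose only that $k-\ell_{nm}^{[k]}\to\infty$ on every link, which is total asynchrony in the sense of~\cite{bt}. Then $T\to\infty$ as $k\to\infty$, and every node reaches the error floor $C\Phi/\mu$. For symmetric $W$, this floor is $\mathcal O(\eta\sigma^2/(\mu N))+\mathcal O(\eta^2)$, however fast the delays grow.

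\begin{corollary}\label{cor:rounds}
Let Assumptions~\ref{a:delay} and~\ref{a:convex} hold, let $0<\epsilon\le LR^2$, and draw the node of $V_0$ from $\pi$.
\begin{enumerate}
\item[(i)] There is a step-size, independent of the delays and of $K$, such that $\mathcal E\le\epsilon$ whenever
\[
K\ge C\,a\left(\frac{\kappa r\sigma^2}{N\epsilon^2}+\frac{\sqrt{\kappa^3L}\,(\tau\zeta+\sigma\sqrt{r\tau})}{\epsilon^{3/2}}+\frac{\kappa L\tau}{\epsilon}\right)R^2 ,
\]
where $a$ is as in either case of Proposition~\ref{prop:depth}.
\item[(ii)] Let $W$ be symmetric and the pattern ordered. Let $b\ge1+\bar\ell\log_2K$ be an integer, with $K$ a multiple of $2b$. Suppose that the nodes make one update every $2b$ rounds, each with a mini-batch of $b$ samples. For a suitable step-size, these updates satisfy $\mathcal E\le\epsilon$ whenever
\[
K\ge C\left(\frac{\sigma^2}{N\epsilon^2}+\frac{\sqrt L\,(b\tau\zeta+\sigma\sqrt{b\tau})}{\epsilon^{3/2}}+\frac{Lb\tau}{\epsilon}\right)R^2 .
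\]
\end{enumerate}
\end{corollary}

Part (ii) has the form of the delay-free rate of~\cite{koloskova}, with the mixing time multiplied by $b$. Its leading term is that of centralized SGD. It requires a bound on the average delay only. Theorems~\ref{thm:convex} and~\ref{thm:strong} are proved in Appendix~\ref{ap:upper}, and the corollary in Appendix~\ref{ap:cor}.

\subsection{The price of directed links}
For non-reversible weights, the mixing time enters the leading term of Eq.~\eqref{eq:floor}. This does not happen with constant delays~\cite{dtgo}. With time-varying delays it cannot be avoided in general.

\begin{theorem}\label{thm:directed}
Let $H\ge3$ divide $N$. There are a doubly stochastic gossip matrix, with positive diagonal and $H-1\le\tau\le8H$, and an ordered pattern, with delays in $\{0,1\}$ and undelayed self-loops, that have the following property. For all $L,\sigma,R>0$ and all $K\ge\max\{H^4,\sigma^2/(LR)^2\}$, there is a problem satisfying Assumption~\ref{a:convex} with $\zeta=0$ on which, for every constant step-size,
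\[
\E f(x_n^{[k]})-f^\star\ge c\,\sigma R\sqrt{\frac{H}{NK}}\qquad\text{for all $n$ and all $K/2\le k\le K$.}
\]
The same lower bound holds for $\mathcal E$.
\end{theorem}

Here $K/2\le S\le K$, so Theorem~\ref{thm:convex} gives a matching upper bound for large $K$. When $H=N$, the network is the directed ring with inverse in-degree weights, and its $N$ nodes converge at the rate of a single node. The proof is in Appendix~\ref{ap:directed}.

\subsection{Non-convex case}
\begin{theorem}\label{thm:nonconvex}
Let $N=2$ and $W=\frac12\one\one^\top$. For every $L>0$ there are functions $f_1,f_2$ on $\R$ with $L$-Lipschitz derivatives, $|f_n'-f'|=L/12$ and $\sup f-\inf f=20L$, such that the following holds with exact gradients for every integer $\ell\ge4$.
\begin{enumerate}
\item[(i)] If $2^{2-\ell}\le\eta L\le\frac14$ and $x^{[0]}=0$, there is an ordered pattern, with delays at most $\ell$ and undelayed self-loops, for which both nodes satisfy
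\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K|f'(x_n^{[k]})|^2\ge\frac{L^2}{32}.
\]
\item[(ii)] If $\eta L<2^{2-\ell}$ and $x^{[0]}=2$, then $|f'(x_n^{[k]})|=L$ for all $k\le2^{\ell-3}$, for every pattern.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:nonconvex}. In (i), the average of the two models stays at the global maximizer of $f$. The theorem concerns fixed weights, so it does not contradict~\cite{zhoupu}, where the weights shrink with the delay bound.

The pattern in (i) delivers messages once every $B$ rounds. With zero gradients, each period reduces the disagreement only by the factor $1-2^{1-B}$. Consensus can therefore be exponentially slow in the delay, while the convex rate in Corollary~\ref{cor:rounds} is linear in it. This is why our analysis avoids consensus contraction.

\section{Conclusions}\label{sec:concl}
For convex objectives and symmetric weights, decentralized SGD keeps its linear speedup under arbitrary delays and losses, and it pays only for their average. With non-reversible weights, varying delays can move the topology into the leading term, and we have determined the worst-case loss for doubly stochastic matrices. For non-convex objectives, the same algorithm can be exponentially sensitive to the delay.

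The results assume a fixed nominal graph and delays that do not depend on the samples. The two lower bounds concern Algorithm~\ref{alg} with a constant step-size, not all algorithms. We do not know whether the logarithm in Proposition~\ref{prop:depth}(ii) is necessary.

\appendices
\section{Lemmas and remarks}
We work in the setting of Theorem~\ref{thm:convex}. Put
\[
\Lambda=\kappa L,\qquad\gamma=\eta\Lambda\le\frac1{20\tau},\qquad\rho=1-\gamma,\qquad Q=\sigma^2A+16\kappa^2\tau^2\zeta^2,
\]
with $A$ from Proposition~\ref{prop:coll}. Then $\gamma\eta Q\le16\Phi$.

We use two standard facts about a convex function $F$ with $L$-Lipschitz gradient~\cite{nesterov,hardt}. First,
\[
\norm{\nabla F(x)-\nabla F(x')}^2\le2L\big(F(x)-F(x')-\ip{\nabla F(x')}{x-x'}\big).
\]
Second, a gradient step of size at most $2/L$ is a non-expansive map.

Define $\psi_n(x)=d_n\big(f_n(x)-f_n(x^\star)-\ip{\nabla f_n(x^\star)}{x-x^\star}\big)$. This function is convex and non-negative, it vanishes at $x^\star$, and its gradient is $\Lambda$-Lipschitz. Hence
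\begin{equation}\label{eq:psi}
\sum_n\pi_n\psi_n=f-f^\star,\qquad\norm{\nabla\psi_n}^2\le2\Lambda\psi_n,\qquad\psi_n(x)\le2\psi_n(x')+\Lambda\norm{x-x'}^2 .
\end{equation}
For an active event $v$ at Node $n$, let $\psi_v=\psi_n(x_v)$ and
\[
G_v=d_n\big(\nabla F_n(x_v,\xi_v)-\nabla F_n(x^\star,\xi_v)\big),\qquad
\varepsilon_v=d_n\big(\nabla F_n(x^\star,\xi_v)-\nabla f_n(x^\star)\big).
\]
Given the earlier rounds, $G_v$ has mean $\nabla\psi_n(x_v)$ and second moment at most $2\Lambda\psi_v$. The vectors $\varepsilon_v$ are independent and centered, with $\E\norm{\varepsilon_v}^2\le d_v^2\sigma^2$.

A bar denotes one averaging step, $\bar\chi_v=\sum_uP(v,u)\chi_u$. Thus $x_v=\bar z_v$, which also defines $x_v=x^{[0]}$ at initial events. We introduce two correctors, which vanish at initial events and satisfy, at active events,
\[
h_v=\varepsilon_v+\rho\bar h_v,\qquad g_v=d_n\nabla f_n(x^\star)+\bar g_v .
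\]
Then $h_v=\sum_wq(v,w)\varepsilon_w$, so $\E\norm{h_v}^2\le\sigma^2A$ by Proposition~\ref{prop:coll}(i). The vector $g_v$ is deterministic. Apply Eq.~\eqref{eq:dynkin} to $\chi_n=d_n\nabla f_n(x^\star)$, whose $\pi$-mean is zero, to get $\norm{g_v}\le4\kappa\tau\zeta$. By Jensen's inequality, the same bounds hold for $\bar h_v$ and $\bar g_v$. Therefore $c_v\coloneqq\bar h_v+\bar g_v$ satisfies $\E\norm{c_v}^2\le Q$.

The corrected error is $y_v=z_v-x^\star+\eta(h_v+g_v)$. By Eq.~\eqref{eq:iter},
\begin{equation}\label{eq:y}
\bar y_v=x_v-x^\star+\eta c_v,\qquad y_v=\bar y_v-\eta s_v,\qquad s_v\coloneqq G_v+\gamma\bar h_v ,
\end{equation}
where we set $s_v=0$ at initial events. Let $J_v=\sum_uP(v,u)\norm{y_u-\bar y_v}^2$, which also vanishes at initial events.

Finally, fix $\theta\in[1-\gamma/2,1]$. For a random function $\chi$ on the active events, write
\[
\Sigma[\chi]\coloneqq\E\sum_{i<T}\theta^i\chi_{V_i},
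\]
where the expectation is over both the walk and the samples.

\begin{lemma}[Correlation with past noise]\label{lem:cross}
For every active event $v$,
\[
|\E\ip{x_v}{\bar h_v}|\le\rho^{-1}\Big(3\eta\sigma^2A+\gamma\sum_wq(v,w)\,\E\psi_w\Big).
\]
\end{lemma}
\begin{IEEEproof}
Fix an active $w\ne v$. Replace $\xi_w$ by an independent copy, and mark the resulting quantities with primes. All other gradient steps are non-expansive, so induction over the rounds gives $\norm{x_v-x_v'}\le p(v,w)\norm{z_w-z_w'}$. Moreover, $z_w'-z_w=\eta(G_w-G_w'+\varepsilon_w-\varepsilon_w')$, and hence
\[
\big(\E\norm{z_w-z_w'}^2\big)^{1/2}\le\sqrt2\,\eta\big(d_w\sigma+\sqrt{2\Lambda\E\psi_w}\big).
\]
The vector $x_v'$ is independent of $\varepsilon_w$, and $x_v$ is independent of $\varepsilon_w'$. Thus $2\E\ip{x_v}{\varepsilon_w}=\E\ip{x_v-x_v'}{\varepsilon_w-\varepsilon_w'}$. By the Cauchy--Schwarz inequality,
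\[
|\E\ip{x_v}{\varepsilon_w}|\le\eta\,p(v,w)\,d_w\sigma\big(d_w\sigma+\sqrt{2\Lambda\E\psi_w}\big)\le\eta\,p(v,w)\big(\tfrac32d_w^2\sigma^2+\Lambda\E\psi_w\big).
\]
Now use $\bar h_v=\rho^{-1}\sum_{w\ne v}q(v,w)\varepsilon_w$, Proposition~\ref{prop:coll}(ii), and $p(v,w)\le1$.
\end{IEEEproof}

\begin{lemma}[Descent along the walk]\label{lem:descent}
We have
\[
\E\norm{y_{V_0}}^2+\theta\,\Sigma[J]+\eta\,\Sigma[\psi]\le R^2\,\E\theta^T+(1-\theta)\,\Sigma\big[\norm{\bar y}^2\big]+11\gamma\eta^2Q\,\Sigma[1].
\]
\end{lemma}
\begin{IEEEproof}
Let $v$ be an active event at Node $n$. The vector $\bar y_v$ depends only on earlier rounds, so Eq.~\eqref{eq:y} gives
\[
\E\norm{y_v}^2-\E\norm{\bar y_v}^2=-2\eta\E\ip{\bar y_v}{\nabla\psi_n(x_v)}-2\gamma\eta\E\ip{\bar y_v}{\bar h_v}+\eta^2\E\norm{s_v}^2 .
\]
By convexity and Eq.~\eqref{eq:psi}, the first term is at most
\[
-2\eta\E\psi_v+2\eta^2\E\big[\norm{c_v}\sqrt{2\Lambda\psi_v}\big]\le-\tfrac32\eta\E\psi_v+4\gamma\eta^2Q .
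\]
Since $\bar h_v$ is centered, the second term equals $-2\gamma\eta\E\ip{x_v}{\bar h_v}-2\gamma\eta^2\E\lVert\bar h_v\rVert^2$. The third is at most $4\gamma\eta\E\psi_v+2\gamma^2\eta^2\E\lVert\bar h_v\rVert^2$. The two multiples of $\E\lVert\bar h_v\rVert^2$ have a non-positive sum. With Lemma~\ref{lem:cross} and $\rho\ge\frac{19}{20}$,
\[
\E\norm{y_v}^2-\E\norm{\bar y_v}^2\le-\big(\tfrac32-4\gamma\big)\eta\E\psi_v+\tfrac52\gamma^2\eta\sum_wq(v,w)\E\psi_w+11\gamma\eta^2Q .
\]
By the Markov property and $\theta-\rho\ge\gamma/2$,
\[
\Sigma\Big[\sum_wq(\cdot,w)\E\psi_w\Big]=\E\sum_{t<T}\psi_{V_t}\sum_{j\le t}\theta^{t-j}\rho^j\le\frac2\gamma\,\Sigma[\psi].
\]
As $\frac32-9\gamma\ge1$, we obtain
\begin{equation}\label{eq:drift}
\Sigma\big[\norm y^2-\norm{\bar y}^2\big]\le-\eta\,\Sigma[\psi]+11\gamma\eta^2Q\,\Sigma[1].
\end{equation}
Finally, $\sum_uP(v,u)\norm{y_u}^2=\norm{\bar y_v}^2+J_v$ and $\norm{y_{V_T}}=R$. Telescoping $\theta^i\norm{y_{V_i}}^2$ gives
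\[
\E\norm{y_{V_0}}^2-R^2\,\E\theta^T=\Sigma\big[\norm y^2-\theta\norm{\bar y}^2-\theta J\big].
\]
Together with Eq.~\eqref{eq:drift}, this proves the lemma.
\end{IEEEproof}

Lemma~\ref{lem:descent} controls each local objective at its own node. The next lemma passes to the global objective. It only compares models that lie on the same backward path.

\begin{lemma}[From local to global error]\label{lem:global}
We have
\[
\eta\,\Sigma[f(x)-f^\star]\le9\eta\,\Sigma[\psi]+\Sigma[J]+R^2\,\E\theta^T+25\gamma\eta^2Q\,\Sigma[1].
\]
\end{lemma}
\begin{IEEEproof}
Given the samples and $V_0,\dots,V_i$, the law of $n(V_{i+t})$ is a row of $W^t$. The definition of $\tau$ and Eq.~\eqref{eq:psi} give
\begin{equation}\label{eq:convert}
\Sigma[f(x)-f^\star]\le\frac2\tau\sum_{t=1}^\tau\E\sum_{i<T}\theta^i\Big(2\psi_{n(V_{i+t})}(x_{V_{i+t}})+\Lambda\norm{x_{V_{i+t}}-x_{V_i}}^2\Big).
\end{equation}
We have $\theta^{-\tau}\le2$. Hence, if $\chi\ge0$ vanishes at initial events, then
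\begin{equation}\label{eq:shift}
\E\sum_{i<T}\theta^i\chi_{V_{i+j}}\le2\,\Sigma[\chi]\qquad\text{for }0\le j\le\tau .
\end{equation}
At most $\tau$ indices $i<T$ have $i+t\ge T$. Each of them has $\theta^i\le2\theta^T$, and $\psi_n(x^{[0]})\le\Lambda R^2/2$. So the first part of Eq.~\eqref{eq:convert} is at most $8\Sigma[\psi]+4\tau\Lambda R^2\E\theta^T$.

For the second part, Eq.~\eqref{eq:y} gives
\[
x_{V_{i+t}}-x_{V_i}=\sum_{j=i}^{i+t-1}(y_{V_{j+1}}-\bar y_{V_j})+\eta\sum_{j=i+1}^{i+t}s_{V_j}+\eta(c_{V_i}-c_{V_{i+t}}).
\]
Given the samples, the first sum consists of martingale differences with conditional second moments $J_{V_j}$. We apply the Cauchy--Schwarz inequality to the second sum. For the last term, we use that the walk is independent of the samples. By Eq.~\eqref{eq:shift},
\[
\E\sum_{i<T}\theta^i\norm{x_{V_{i+t}}-x_{V_i}}^2\le6\tau\,\Sigma[J]+6\tau^2\eta^2\,\Sigma\big[\norm s^2\big]+12\eta^2Q\,\Sigma[1].
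\]
Also, $\E\norm{s_v}^2\le4\Lambda\E\psi_v+2\gamma^2Q$. Substituting into Eq.~\eqref{eq:convert},
\[
\eta\,\Sigma[f(x)-f^\star]\le(8+48\gamma^2\tau^2)\eta\,\Sigma[\psi]+12\gamma\tau\,\Sigma[J]+4\gamma\tau R^2\E\theta^T+24(1+\gamma^2\tau^2)\gamma\eta^2Q\,\Sigma[1].
\]
The lemma follows from $\gamma\tau\le\frac1{20}$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:convex} and~\ref{thm:strong}}\label{ap:upper}
Adding nine times Lemma~\ref{lem:descent} to Lemma~\ref{lem:global}, and using $9\theta\ge1$, gives
\begin{equation}\label{eq:master}
9\,\E\norm{y_{V_0}}^2+\eta\,\Sigma[f(x)-f^\star]\le10R^2\,\E\theta^T+9(1-\theta)\,\Sigma\big[\norm{\bar y}^2\big]+124\gamma\eta^2Q\,\Sigma[1].
\end{equation}
For Theorem~\ref{thm:convex}, take $\theta=1$, so that $\Sigma[1]=S$. Divide by $\eta S$ and use $\gamma\eta Q\le16\Phi$.

For Theorem~\ref{thm:strong}, take $\theta=1-\eta\mu/36$, which is allowed because $\eta\mu\le\gamma$. Strong convexity and Eq.~\eqref{eq:y} give
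\[
\E\norm{\bar y_v}^2\le\frac4\mu\,\E[f(x_v)-f^\star]+2\eta^2Q .
\]
The terms in $f-f^\star$ then cancel in Eq.~\eqref{eq:master}, and $\Sigma[1]\le36/(\eta\mu)$. Starting the walk at an active event $u$, we obtain
\[
\E\norm{y_u}^2\le\tfrac{10}9R^2\,\E_u\theta^T+500\,\gamma\eta Q/\mu .
\]
This also holds for initial $u$. By Eq.~\eqref{eq:y} and Jensen's inequality, every active $v$ satisfies
\[
\E\norm{x_v-x^\star}^2\le2\sum_uP(v,u)\,\E\norm{y_u}^2+2\eta^2Q .
\]
The theorem follows from $\sum_uP(v,u)\E_u\theta^T=\theta^{-1}\E_v\theta^T$ and $\eta^2Q\le\gamma\eta Q/\mu\le16\Phi/\mu$.

\section{Proof of Corollary~\ref{cor:rounds}}\label{ap:cor}
For (i), take the largest $\eta\le1/(20\kappa L\tau)$ for which the term $C\Phi$ in Theorem~\ref{thm:convex} is at most $\epsilon/2$. By Eq.~\eqref{eq:floor},
\[
\frac1\eta\le C\left(\frac{\kappa r\sigma^2}{N\epsilon}+\frac{\sqrt{\kappa^3L}\,(\tau\zeta+\sigma\sqrt{r\tau})}{\sqrt\epsilon}+\kappa L\tau\right).
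\]
Then $\mathcal E\le\epsilon$ as soon as $S\ge S_\epsilon\coloneqq20R^2/(\eta\epsilon)$. Since $\epsilon\le LR^2$, we have $S_\epsilon\ge\tau$. By Proposition~\ref{prop:depth}, $K\ge768\,aS_\epsilon$ suffices.

For (ii), divide the rounds into frames of length $2b$. A node reads its buffers in the first round of a frame. It evaluates one stochastic gradient at the resulting point in each of the first $b$ rounds, and it steps with their mean in the last of these. In every round it broadcasts its latest $z$. The frames then follow Eq.~\eqref{eq:iter}, with an ordered pattern and with $\sigma^2/b$ in place of $\sigma^2$.

Suppose a link has delay $\ell$ in the first round of a frame. Its delay in frames is $0$ if $\ell\le b$, and otherwise it is at most $\lceil(\ell-b)/(2b)\rceil\le\ell/b$. In the latter case, since the pattern is ordered, the delays of this link in that round and the $b-1$ preceding rounds add up to at least $b\ell/2$. These sets of rounds are disjoint for different frames. The average delay over the $K/(2b)$ frames is therefore at most $4\bar\ell/b$. Part (i) applies to the frames with $a\le5$ and $\kappa=r=1$. Multiplying its bound by $2b$ gives (ii).

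\section{Proof of Theorem~\ref{thm:directed}}\label{ap:directed}
\emph{The network.} Split the nodes into layers of size $N/H$, indexed by the integers modulo $H$. A node in layer $j$ gives weight $\frac12$ to itself and weight $H/(2N)$ to each node in layer $j+1$. This matrix is doubly stochastic. Reaching layer $j-1$ takes at least $H-1$ steps, so $\tau\ge H-1$.

For the upper bound, start the chain at any node. Let $o_j$ be the expected number of times $t\in\{0,\dots,8H-1\}$ spent in layer $j$. The expected number of moves out of that layer at these times is $o_j/2$. On every path, the numbers of moves out of two layers differ by at most one. Hence $o_j\ge8-2=6$ for all $j$. The expected time spent before the first move is $2$, and after that move the node is uniform within its layer. Each node is thus visited at least $4H/N$ times in expectation at times $1,\dots,8H$. So $\tau\le8H$.

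\emph{The delays.} For an event in layer $j$ at Round $k$, let its \emph{phase} $\varphi\in[-5H/2,5H/2)$ be the residue of $5j+2k$ modulo $5H$. If $\varphi\ge0$ and $k\ge2$, delay its incoming links, except the self-loop, by one round. All other delays are zero. Every pattern with delays in $\{0,1\}$ is ordered.

Consider a step of the backward walk from a round $k\ge2$. If $\varphi\ge0$, the phase changes by $-2$ or $+1$. If $\varphi<0$, it changes by $-2$ or $+3$. Each possibility has probability $\frac12$, and reduction modulo $5H$ does not increase $|\varphi|$. Thus
\[
\E[\varphi(V_{i+1})^2\mid V_i]\le\varphi(V_i)^2-|\varphi(V_i)|+\tfrac{13}2 .
\]
Let $t\ge13H^2$, and start from an event $v$ at a round $k\ge2t+2$. Summing gives
\[
\sum_{i=1}^t\E_v|\varphi(V_i)|\le\tfrac{25}4H^2+\tfrac{13}2t\le7t .
\]
So, in expectation, at least $t/2$ of the events $V_1,\dots,V_t$ have $|\varphi|\le14$. These events lie in a fixed range of $2t$ rounds, and each round has at most six layers with $|\varphi|\le14$. This leaves at most $12tN/H$ possible events. By the Cauchy--Schwarz inequality,
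\begin{equation}\label{eq:funnel}
\sum_w\Prob_v\big(w\in\{V_1,\dots,V_t\}\big)^2\ge\frac{tH}{48N}.
\end{equation}

\emph{The objective.} Let $F_n(x,\xi)=\mu x^2/2+\xi x$ on $\R$, with $\xi$ uniform on $\{-\sigma,\sigma\}$, $x^{[0]}=R$, and
\[
\mu=\frac\sigma R\sqrt{\frac H{NK}}\le L,\qquad\text{so that}\qquad\mu R^2=\frac{\sigma^2H}{\mu NK}=\sigma R\sqrt{\frac H{NK}} .
\]
Put $\alpha=\eta\mu$. Unrolling Eq.~\eqref{eq:iter},
\[
x_v=R\,\E_v(1-\alpha)^{T-1}-\eta\sum_w\xi_w\sum_{i\ge1}(1-\alpha)^{i-1}\Prob_v(V_i=w).
\]
Let $v=(n,k)$ with $K/2\le k\le K$. Its expected error is $\frac\mu2\E x_v^2$. There are three cases.
\begin{itemize}
\item If $\alpha\le1/(2K)$, then $\E x_v\ge R/2$, and the error is at least $\mu R^2/8$.
\item If $1/(2K)<\alpha\le1/(208H^2)$, take $t=\lfloor1/(16\alpha)\rfloor$. Then $t\ge13H^2$, $t\ge1/(32\alpha)$, $2t+2\le K/2$ and $(1-\alpha)^t\ge\frac12$. By Eq.~\eqref{eq:funnel}, the variance of $x_v$ is at least $\eta^2\sigma^2tH/(192N)$. The error is at least $c\,\alpha\sigma^2H/(\mu N)\ge\frac c2\mu R^2$.
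\item If $\alpha>1/(208H^2)$, the sample at $(n,k-1)$ has coefficient $-\eta/2$. The error is at least $\alpha^2\sigma^2/(8\mu)\ge c\,\sigma^2/(\mu H^4)\ge c\,\mu R^2$, because $K\ge H^4$ and $H\le N$.
\end{itemize}
This proves the bound for each node. A walk from Round $K$ visits at least $K/4$ events with round at least $K/2$, and $S\le K$. The bound for $\mathcal E$ follows.

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{ap:nonconvex}
Let $\clip$ be the projection onto $[-1,1]$. Let $f$ be even, with $f'=-L\clip$ on $[0,20]$, with $f'$ linear from $-L$ to $0$ on $[20,21]$, and with $f'=0$ beyond $21$. Put $f_1(x)=f(x)-Lx/12$ and $f_2(x)=f(x)+Lx/12$. These functions have the stated properties. Let $\alpha=\eta L$.

A gradient step moves a model by at most $13\alpha/12$. In case (ii), all models therefore stay in $[1,3]$ for $2^{\ell-3}$ rounds, which proves the claim.

In case (i), choose the integer $B$ with $8\le2^B\alpha<16$. Then $5\le B\le\ell+1$. Set $\ell_{12}^{[k]}=\ell_{21}^{[k]}=(k-1)\bmod B$, so that the nodes exchange messages once every $B$ rounds. By symmetry, the variables of Node 2 are the negatives of those of Node 1. Suppose that Node 1 ends a period with $z=u$. As long as its models stay in $[-20,20]$, in the next period it computes
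\begin{equation}\label{eq:block}
z_0=u,\qquad x_i=\frac{z_{i-1}-u}2,\qquad z_i=x_i+\alpha\clip(x_i)+\frac\alpha{12},\qquad i=1,\dots,B .
\end{equation}
Here subscripts count the rounds within the period. Write $\Psi(u)=z_B$. Since $x_1=0$, every $z_i$ with $i\ge1$ is a non-increasing function of $u$. Unrolling Eq.~\eqref{eq:block} gives
\begin{equation}\label{eq:block2}
|z_i+(1-2^{1-i})u|\le13\alpha/6\qquad\text{for }i\ge1 .
\end{equation}
We have $36\cdot2^{-B}>13\alpha/6$, so $|u|\le18$ implies $|z_i|\le18$. Thus the models never leave $[-18,18]$, and Eq.~\eqref{eq:block} always applies.

For $|u|\le\frac12$, Eq.~\eqref{eq:block2} gives $|x_i|<1$, and the recursion is affine. At $u=0$, it gives $0<z_i\le2\alpha/9$ for $i\ge1$. On $[-\frac12,\frac12]$ we therefore have $\Psi(u)=\Psi(0)-\lambda u$, where $0<\Psi(0)\le\alpha/4$ and
\[
\lambda=\sum_{i=1}^{B-1}\Big(\frac{1+\alpha}2\Big)^i\ge(1+\alpha)(1-2^{1-B})\ge(1+\alpha)\Big(1-\frac\alpha4\Big)\ge1+\frac\alpha2 .
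\]
The starting value $u=0$ is not the fixed point of this expanding map, so its orbit leaves $[-\frac12,\frac12]$. Moreover, $\Psi(\frac12)\le-\frac12$ and $\Psi(-\frac12)\ge\frac12$. By monotonicity, $|u|\ge\frac12$ in all later periods.

Consider such a period, and let $2\le i\le B$. We compare with the recursion at $u=0$. If $u\ge\frac12$, then $z_{i-1}\le2\alpha/9\le\frac1{18}$, so $x_i\le-\frac29$. If $u\le-\frac12$, then $z_{i-1}\ge0$, so $x_i\ge\frac14$. Hence $|f'(x_i)|\ge L/5$ in at least four fifths of the rounds of each late period. Since $\frac45\cdot\frac1{25}>\frac1{32}$, this proves (i).

\end{document}
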